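\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\re{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbf{P}}
\def\I{\mathbf{1}}
\def\S{\mathcal{S}}
\def\cF{\mathcal{F}}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{Sharp Stepsize Conditions and Convergence Rates for Emphatic Temporal-difference Learning, with or without Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the off-policy ETD($\lambda$) algorithm in a finite Markov decision process. Yu proved that if the iterates are projected onto a large ball, then with constant or slowly diminishing stepsize they stay near the solution, with high probability, over segments of unspecified growing length. We remove the projection and determine how long these segments can be. The answer depends on an exponent $\kappa>1$ defined by the spectral radius of a finite matrix. Under irreducibility and nondegeneracy conditions, and for rewards with a finite $\kappa$-th moment, the iterates stay near the solution on a late segment with probability tending to one if and only if the sum of $\alpha_t^\kappa$ over the segment tends to zero, where $\alpha_t$ is the stepsize. They converge almost surely if and only if $\sum_t\alpha_t^\kappa<\infty$. Under Yu's assumptions alone, the sufficient conditions hold with any $p\in(1,\min\{\kappa,2\})$ in place of $\kappa$. We also obtain finite-time bounds and polynomial convergence rates, although the traces can have infinite variance and every moment of the iterates can diverge. For small constant stepsize, we show that the associated Markov chain has a unique invariant probability measure without any added perturbation.
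\end{abstract}

\noindent\textbf{Keywords:} temporal difference methods; importance sampling; stochastic approximation; heavy tails

\tableofcontents

\section{Introduction}

We consider the problem of estimating the value function of a target policy in a finite Markov decision process (MDP), using one trajectory generated by a different, behavior policy. With linear function approximation, the standard TD($\lambda$) algorithm may diverge in this setting. The emphatic algorithm ETD($\lambda$) of Sutton, Mahmood, and White \cite{SMW} reweights the updates so that their mean dynamics are stable. Its weights are sums of products of importance sampling ratios. They are typically unbounded and often have infinite variance, which makes the algorithm hard to analyze.

Yu \cite{Yu15} proved that ETD($\lambda$) converges almost surely for stepsizes of order $1/t$. For larger stepsizes, Yu \cite{Yu16} studied a version that projects the iterates onto a sufficiently large ball. The main results there \cite[Theorems 3.1, 3.2]{Yu16} say that an entire segment of the trajectory lies near the solution $\theta^*$ with probability tending to one, for some segments whose length tends to infinity on the time scale of the mean ODE. They do not quantify the length, the probability, or the distance to $\theta^*$. Convergence rates, finite-time bounds and large deviations are listed as open issues in \cite[Section 5.3]{Yu16}.

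Later work has gone in two directions. Liu, Chen, and Zhang \cite{LCZ} proved a stability theorem for Markovian stochastic approximation that covers unconstrained ETD($\lambda$) with stepsizes of order $1/t$; see \cite{MCLZ} for a two-timescale extension. Their theorem would allow $t^{-\nu}$ for all $\nu\in(1/2,1]$ if a law of the iterated logarithm held for the trace process, a question they leave open. In the other direction, the algorithm is changed so that its traces become bounded, by truncation \cite{ZW}, periodic restarts \cite{GXL}, or, for off-policy TD, an adaptive choice of $\lambda$ \cite{YMS}. The finite-sample bounds of \cite{ZW,GXL} concern such modified algorithms.

This paper analyzes ETD($\lambda$) with its original traces. The iterates may be unconstrained, or projected onto any closed convex set containing $\theta^*$. Our results involve an exponent $\kappa\in(1,\infty]$ that governs the tail of the follow-on trace. Roughly, they are as follows.
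\begin{enumerate}
\item[(i)] For the diminishing stepsizes of \cite{Yu16}, the probability of being outside a given neighborhood of $\theta^*$ at some time in $[k,l]$ is at most $o(1)+O(\sum_{t=k}^l\alpha_t^p)$. Here $1<p<\kappa$, or $p=\kappa$ in the irreducible case, and the rewards need a finite $p$-th moment (Theorem~\ref{thm-dim}). Thus unconstrained ETD($\lambda$) converges in probability for all these stepsizes, and almost surely if $\sum_t\alpha_t^p<\infty$. Rates are given in Corollary~\ref{cor-rate}.
\item[(ii)] For constant stepsize there is a corresponding finite-time bound (Theorem~\ref{thm-const}). The number of samples needed for a given accuracy and confidence is polynomial.
\item[(iii)] For nondegenerate problems a matching lower bound holds (Theorem~\ref{thm-lower}), which gives necessary and sufficient conditions (Corollary~\ref{cor-iff}). In particular, square-summable stepsizes do not ensure almost sure convergence when $\kappa<2$, even with projection.
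\item[(iv)] For small constant stepsize, the states, traces and iterates have a unique invariant probability measure (Theorem~\ref{thm-fixed}). In \cite{Yu16} uniqueness was obtained by adding noise to the algorithm.
\end{enumerate}

Exponents of this kind are familiar for other noise models. Nguyen et al.\ \cite{NNNM} prove almost sure convergence under $\sum_t\alpha_t^p<\infty$ for martingale difference noise whose conditional $p$-th moment is bounded in terms of the iterate, and show by example that the exponent cannot be improved. Rates under infinite variance are known for stochastic gradient descent \cite{WGZSE} and for linear recursions with symmetric positive semidefinite random matrices \cite{KS}. These results do not apply to ETD($\lambda$): its noise is correlated and has unbounded conditional moments, and its random matrices are in general neither symmetric nor semidefinite. Moment stability of the matrix products, established in \cite{DMNSW} for a class of Markovian noise, can be false here (Example~\ref{ex-1}).

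We therefore work with the logarithm of the error. One scalar process dominates both traces, and the relevant Poisson equations have solutions bounded by that process. Together with the firm nonexpansiveness of projections, this gives a pathwise drift inequality. We combine it with a maximal inequality for martingales whose large increments occur in clusters. The Poisson equation and perturbed Lyapunov function methods are classical \cite{BMP,KY}. So are power tails for affine random recursions \cite{Kesten,Goldie,Roit}, and the maximal inequality is close in spirit to the large deviation results of \cite{BDMZ}. We prove the versions we need.

Section~\ref{sec-2} gives the background. The results are stated in Section~\ref{sec-3} and proved in Section~\ref{sec-4}. Section~\ref{sec-5} discusses off-policy TD($\lambda$) and remaining questions. Appendix~\ref{app} establishes the properties of the traces used in the proofs.

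\section{Preliminaries}\label{sec-2}

The model and the standing assumptions are those of \cite{Yu16}. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $N_\delta(\theta^*)$ for the closed ball of radius $\delta$ about $\theta^*$. Intervals of iteration indices consist of integers.

\subsection{Off-policy Policy Evaluation}

The MDP has a finite state space $\S$, a finite action space, and transition probabilities $P(s'\mid s,a)$. The reward on a transition $(s,a,s')$ is drawn from a distribution that depends only on that transition and has finite variance. The stationary target and behavior policies $\pi$ and $\pi^o$ induce transition matrices $P_\pi$ and $P_{\pi^o}$ on $\S$. Let $\Gamma$ be the diagonal matrix of the discount factors $\gamma(s)\in[0,1]$, and let $r_\pi$ be the vector of expected one-stage rewards under $\pi$.

\begin{assumption}[policies]\label{a-pol}
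The matrix $I-P_\pi\Gamma$ is invertible, $P_{\pi^o}$ is irreducible, and $\pi^o(a\mid s)>0$ whenever $\pi(a\mid s)>0$.
\end{assumption}

The goal is to approximate $v_\pi=(I-P_\pi\Gamma)^{-1}r_\pi$ by $\Phi\theta$, where $\theta\in\re^n$ and the rows of $\Phi$ are feature vectors $\phi(s)^\top$. The data $(S_t,A_t,R_t)$, $t\ge0$, are generated by $\pi^o$. Let $d$ be the invariant distribution of $P_{\pi^o}$. Let $\cF_t$ be generated by $S_0,A_0,R_0,\ldots,S_{t-1},A_{t-1},R_{t-1},S_t$, and let $\E_t$ and $\Pr_t$ denote conditioning on $\cF_t$.

\subsection{The ETD($\lambda$) Algorithm}

Fix functions $\lambda:\S\to[0,1]$ and $i:\S\to[0,\infty)$. Put $\rho(s,a)=\pi(a\mid s)/\pi^o(a\mid s)$, with $0/0=0$, and abbreviate $\rho_t=\rho(S_t,A_t)$, $\gamma_t=\gamma(S_t)$, $\lambda_t=\lambda(S_t)$, $\phi_t=\phi(S_t)$. From a given initial condition $(S_0,e_0,F_0,\theta_0)$ and deterministic stepsizes $\alpha_t>0$, the algorithm computes
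\begin{gather}
F_t=\gamma_t\rho_{t-1}F_{t-1}+i(S_t),\qquad M_t=\lambda_ti(S_t)+(1-\lambda_t)F_t,\qquad e_t=\lambda_t\gamma_t\rho_{t-1}e_{t-1}+M_t\phi_t,\label{eq-traces}\\
\theta_{t+1}=\Pi_B\Big(\theta_t+\alpha_t\,e_t\,\rho_t\big(R_t+(\gamma_{t+1}\phi_{t+1}-\phi_t)^\top\theta_t\big)\Big).\label{eq-alg}
\end{gather}
Here $\Pi_B$ is the Euclidean projection onto a closed convex set $B$. The choice $B=\re^n$ gives the original algorithm of \cite{SMW}.

Let $\Lambda$ be the diagonal matrix of the $\lambda(s)$, and let $d_i(s)=d(s)i(s)$. Let $\bar M$ be the diagonal matrix with diagonal $d_i^\top(I-P_\pi\Gamma)^{-1}(I-P_\pi\Gamma\Lambda)$. The projected Bellman equation associated with the algorithm is $C\theta+b=0$, where
\begin{equation}\label{eq-Cb}
C=\Phi^\top\bar M(I-P_\pi\Gamma\Lambda)^{-1}(P_\pi\Gamma-I)\Phi,\qquad b=\Phi^\top\bar M(I-P_\pi\Gamma\Lambda)^{-1}r_\pi .
\end{equation}

\begin{assumption}[features]\label{a-feat}
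The vectors $\phi(s)$ with $\bar M_{ss}>0$ span $\re^n$.
\end{assumption}

We use two earlier results about ETD($\lambda$). The second is needed only for Theorem~\ref{thm-fixed}.

\begin{thm}[{\cite[Prop.\ C.2 and Theorem 3.2]{Yu15}}]\label{thm-yu}
Under Assumptions~\ref{a-pol} and~\ref{a-feat}:
\begin{enumerate}
\item[\rm(i)] There is $c>0$ such that $x^\top Cx\le-c|x|^2$ for all $x\in\re^n$.
\item[\rm(ii)] The Markov chain $\{(S_t,A_t,e_t,F_t)\}$ has a unique invariant probability measure. From every initial condition, its occupation probability measures converge weakly to that measure almost surely.
\end{enumerate}
\end{thm}

\emph{Throughout the paper, Assumptions~\ref{a-pol} and~\ref{a-feat} are in force, $\theta^*=-C^{-1}b$, and $B$ is any closed convex set containing $\theta^*$.}

\subsection{The Tail Exponent of the Traces}\label{sec-2.3}

Let $g_t=\gamma_t\rho_{t-1}$, and let $\bar g\ge1$ be a deterministic upper bound on $g_t$. For $j\ge t$ put $W_{t,j}=g_{t+1}\cdots g_j$, with $W_{t,t}=1$. For $p\ge1$ define the nonnegative matrix
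\[
Q_p(s,s')=\sum_a\pi^o(a\mid s)\,P(s'\mid s,a)\,\big(\rho(s,a)\gamma(s')\big)^p .
\]
Then $Q_1=P_\pi\Gamma$, and for every function $f$ on $\S$,
\begin{equation}\label{eq-Q}
\E_t\big[W_{t,j}^pf(S_j)\big]=(Q_p^{\,j-t}f)(S_t).
\end{equation}
With $\spr$ denoting spectral radius, define
\[
\kappa=\sup\{p\ge1\mid \spr(Q_p)<1\}.
\]
We call $p>1$ a \emph{trace exponent} if $Q_ph\le h$ for some strictly positive vector $h$. We call it \emph{admissible} if, in addition, the rewards have finite $p$-th moments, which is automatic for $p\le2$.

\begin{lem}\label{lem-kappa}
We have $\kappa>1$, and $\spr(Q_u)<1$ for $1\le u<\kappa$. Every $p\in(1,\kappa)$ is a trace exponent, and no trace exponent exceeds $\kappa$. If $\kappa<\infty$ and $P_\pi\Gamma$ is irreducible, then $Q_\kappa h=h$ for a strictly positive $h$, so $\kappa$ is a trace exponent.
\end{lem}

\begin{proof}
The matrix $Q_1$ is substochastic and does not have the eigenvalue $1$, so $\spr(Q_1)<1$. Continuity of $p\mapsto\spr(Q_p)$ gives $\kappa>1$, and $\spr(Q_\kappa)=1$ if $\kappa<\infty$. By \eqref{eq-Q} and H\"older's inequality, $\spr(Q_{a+(1-a)p})\le\spr(Q_1)^a\spr(Q_p)^{1-a}$ for $0<a<1$. Hence $\spr(Q_p)\le1$ implies $\spr(Q_u)<1$ for all $u\in[1,p)$. This proves the claim about $Q_u$ and the bound on trace exponents. For $p<\kappa$ take $h=(I-Q_p)^{-1}(1,\ldots,1)^\top$. The last claim is the Perron--Frobenius theorem.
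\end{proof}

Admissible exponents therefore always exist. A \emph{companion} of $p$ is a number $q\in(1,\min\{p,2\}]$, where $q=2$ is allowed only if $\kappa>2$. One can take $q=\min\{p,2\}$ except when $p=\kappa=2$.

\section{Convergence Results for ETD($\lambda$)}\label{sec-3}

We state the upper bounds first, then their converse, and then further results for a fixed stepsize. The letter $K$ denotes finite constants that may change from line to line. They may depend on the problem data (the MDP, the policies, and $\gamma,\lambda,i,\phi$), on the exponents, and on $(e_0,F_0)$. They do not depend on the stepsizes, $\delta$, $\theta_0$ or time indices, nor on $B$ unless indicated.

\subsection{Main Results}

The following condition is equivalent to the stepsize condition of \cite[Assumption 3.1]{Yu16}.

\begin{assumption}[diminishing stepsize]\label{a-step}
$\alpha_t\to0$, $\sum_t\alpha_t=\infty$, and $\alpha_{t+1}/\alpha_t\to1$.
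\end{assumption}

\begin{thm}[diminishing stepsize]\label{thm-dim}
Let Assumption~\ref{a-step} hold and let $p$ be admissible. For each initial condition and each $\delta\in(0,1]$ there is a sequence $\epsilon_k\to0$ such that, for all $k\le l\le\infty$,
\[
\Pr\big(\theta_t\notin N_\delta(\theta^*)\text{ for some }t\in[k,l]\big)\le\epsilon_k+K\delta^{-p}\sum_{t=k}^l\alpha_t^p .
\]
In particular, $\theta_t\to\theta^*$ in probability. If $\sum_t\alpha_t^p<\infty$, then $\theta_t\to\theta^*$ almost surely.
\end{thm}

Theorem 3.1 of \cite{Yu16} treats a large ball $B$ and segments with $\sum_{t=k}^l\alpha_t\le T_k$, for some sequence $T_k\to\infty$. Theorem~\ref{thm-dim} gives the same conclusion for every $B$, including $\re^n$, and for every $T_k=o(\inf_{t\ge k}\alpha_t^{1-p})$.

For an admissible $p$, a companion $q$, and any $m\ge1$, put
\begin{equation}\label{eq-Psi}
\Psi(\alpha,\delta)=\frac{\alpha^{p-1}}{\delta^p}+\Big(\frac{\alpha^{q-1}}{\delta^q}\Big)^m .
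\end{equation}
When $p<2$, the choice $q=p$, $m=1$ gives $\Psi(\alpha,\delta)=2\alpha^{p-1}\delta^{-p}$.

\begin{thm}[constant stepsize]\label{thm-const}
Let $\alpha_t\equiv\alpha\in(0,1]$, $\delta\in(0,1]$ and $T\ge0$. If $\alpha k\ge(8/c)\log(1+3|\theta_0-\theta^*|/\delta)$, then
\[
\Pr\big(\theta_t\notin N_\delta(\theta^*)\text{ for some }t\in[k,k+T/\alpha]\big)\le K(1+T)\,\Psi(\alpha,\delta).
\]
\end{thm}

Taking $m$ large shows that the conclusion of \cite[Theorem 3.2(ii)]{Yu16} holds for every $T_\alpha=o(\alpha^{1-p})$. Taking $p=q$ and $m=1$ shows that, with a suitable stepsize, accuracy $\delta$ is reached with probability at least $1-\epsilon$ after
\[
O\big((\epsilon\,\delta^{q})^{-1/(q-1)}\log(2/\delta)\big)
\]
iterations. The next result gives rates for diminishing stepsize.

\begin{cor}[rates]\label{cor-rate}
Let $\alpha_t=\alpha_0(t+1)^{-\nu}$ with $0<\nu<1$. Let $p$ be admissible, with companion $q$.
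\begin{enumerate}
\item[\rm(i)] The sequence $|\theta_t-\theta^*|/\alpha_t^{1-1/q}$ is bounded in probability.
\item[\rm(ii)] If $\nu>1/p$, then $t^u|\theta_t-\theta^*|\to0$ almost surely for every $u<\min\{\nu-1/p,\,\nu/2\}$.
\end{enumerate}
\end{cor}

\subsection{A Matching Lower Bound}

A large follow-on trace need not move the iterate. For instance, the temporal differences may all vanish at $\theta^*$. The next condition excludes such cases and is used only for the converse.

\begin{assumption}[nondegeneracy]\label{a-nd}\hfill
\begin{enumerate}
\item[\rm(i)] $P_\pi\Gamma$ is irreducible and $\kappa<\infty$.
\item[\rm(ii)] Some state $s_1$ has $\lambda(s_1)<1$ and $\phi(s_1)\ne0$.
\item[\rm(iii)] From each initial state, $\rho_0\big(R_0+(\gamma_1\phi_1-\phi_0)^\top\theta^*\big)$ is nonzero with positive probability.
\item[\rm(iv)] $\theta^*$ lies in the interior of $B$, and $F_0\ge0$.
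\end{enumerate}
\end{assumption}

Part (iii) holds, for example, if all rewards have positive variance.

\begin{thm}[lower bound]\label{thm-lower}
Under Assumption~\ref{a-nd} there are $\delta_0>0$ and $L<\infty$, depending only on the problem data and $B$, with the following property. Suppose that $0<\delta\le\delta_0$, $k+L\le l\le\infty$, and for all $t\in[k,l]$,
\[
\alpha_t\le\delta,\qquad|\alpha_{t+1}/\alpha_t-1|\le1/L,\qquad t\ge L\log(2\delta/\alpha_t).
\]
Then
\[
\Pr\big(\theta_t\notin N_\delta(\theta^*)\text{ for some }t\in[k,l]\big)\ge\frac1L\min\Big\{1,\ \delta^{-\kappa}\sum_{t=k}^l\alpha_t^\kappa\Big\}.
\]
\end{thm}

\begin{cor}[exact conditions]\label{cor-iff}
Let Assumption~\ref{a-nd} hold, and let the rewards have finite $\kappa$-th moments.
\begin{enumerate}
\item[\rm(i)] Under Assumption~\ref{a-step}, let $k\le l_k\le\infty$. Then $\sup_{t\in[k,l_k]}|\theta_t-\theta^*|\to0$ in probability as $k\to\infty$ if and only if $\sum_{t=k}^{l_k}\alpha_t^\kappa\to0$.
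\item[\rm(ii)] Under Assumption~\ref{a-step}, $\Pr(\theta_t\to\theta^*)$ equals $1$ if $\sum_t\alpha_t^\kappa<\infty$, and equals $0$ otherwise.
\item[\rm(iii)] For constant stepsizes $\alpha\to0$, let $\alpha k_\alpha\to\infty$. Then $\sup_{t\in[k_\alpha,k_\alpha+T_\alpha/\alpha]}|\theta_t-\theta^*|\to0$ in probability if and only if $T_\alpha\alpha^{\kappa-1}\to0$.
\end{enumerate}
\end{cor}

When $\kappa<2$, Theorems~\ref{thm-const} and~\ref{thm-lower} also agree in their dependence on $\delta$. For $T\ge1$, small $\alpha\le\delta\le\delta_0$ and large $k$, the probability in Theorem~\ref{thm-const} is within constant factors of $\min\{1,T\alpha^{\kappa-1}\delta^{-\kappa}\}$.

\begin{example}\label{ex-1}
This is a one-state version of the infinite-variance example in \cite{SMW}. There are two actions. The target policy always takes the first, and the behavior policy chooses uniformly. Let $\phi=i=1$, $\lambda=0$, $e_0=F_0=1$ and $\gamma\in(1/2,1)$. Then $Q_p=(2\gamma)^p/2$, so $1/\kappa=\log_2(2\gamma)$.

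(a) Let the rewards be $\pm1$ with equal probability, so that $\theta^*=0$, and let $B$ contain $0$ in its interior. By Corollary~\ref{cor-iff}, the stepsizes $(t+1)^{-\nu}$, $0<\nu\le1$, give almost sure convergence exactly when $\nu>\log_2(2\gamma)$. For $\gamma=0.9$ this threshold is about $0.848$, and it tends to $1$ as $\gamma\to1$. Thus every problem allows some $\nu<1$, by Theorem~\ref{thm-dim}, but no $\nu<1$ works for all problems.

(b) Let the rewards be zero, $B=\re$ and $\theta_0=1$. Let the stepsizes be constant or satisfy Assumption~\ref{a-step}, so that $\log\alpha_j=o(j)$. With probability $2^{-t}$ the first action is taken at all times before $t$. On this event,
\[
\theta_t=\prod_{j<t}\Big(1-2(1-\gamma)\alpha_j\sum_{k=0}^j(2\gamma)^k\Big).
\]
Unless one of these deterministic factors is zero, $\log|\theta_t|\sim\frac12t^2\log(2\gamma)$ on the event. Hence $\E|\theta_t|^u\to\infty$ for every $u>0$. So the convergence in mean proved in \cite[Cor.\ 3.1]{Yu16} does require a constraint.\qed
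\end{example}

\subsection{More about the Constant-stepsize Case}

For a fixed stepsize, $\{(S_t,e_t,F_t,\theta_t)\}$ is a Markov chain on $\S\times\re^{n+1}\times B$.

\begin{thm}[fixed stepsize]\label{thm-fixed}
Let $p,q,m$ be as in \eqref{eq-Psi}. There is $\bar\alpha>0$, independent of $B$ and of the initial condition, such that the following hold for every constant stepsize $\alpha\le\bar\alpha$.
\begin{enumerate}
\item[\rm(i)] If $\{\theta_t\}$ and $\{\theta_t'\}$ are computed from the same data and traces, then almost surely
\[
\limsup_{t\to\infty}t^{-1}\log|\theta_t-\theta_t'|\le-3c\alpha/4 .
\]
\item[\rm(ii)] The chain has a unique invariant probability measure $\mu_\alpha$, and $\mu_\alpha(|\theta-\theta^*|>\delta)\le K\Psi(\alpha,\delta)$ for $\delta\in(0,1]$.
\item[\rm(iii)] Let $B$ be bounded. From every initial condition, almost surely, the occupation probability measures converge weakly to $\mu_\alpha$, and $t^{-1}\sum_{j<t}\theta_j\to\bar\theta_\alpha:=\int\theta\,d\mu_\alpha$. Moreover $|\bar\theta_\alpha-\theta^*|\le K_B\,\alpha^{1-1/q}$, where $K_B$ may depend on $B$.
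\end{enumerate}
\end{thm}

For small stepsizes, this shows that the random perturbation used in \cite[Theorem 3.7 and Remark 4.1]{Yu16} is unnecessary.

\section{Proofs for Section~\ref{sec-3}}\label{sec-4}

The traces enter the proofs through the scalar processes
\begin{equation}\label{eq-H}
H_0=\max\{1,|e_0|,|F_0|\},\qquad H_t=g_tH_{t-1}+1,\qquad Y_t=H_t(1+|R_t|).
\end{equation}
Note that $1\le H_{t+1}\le(\bar g+1)H_t$. For $j\ge t$ we have
\begin{equation}\label{eq-split}
H_j=W_{t,j}H_t+H_j^t,\qquad H_j^t:=\sum_{k=t+1}^jW_{k,j},\qquad \E_tW_{t,j}\le K\eta^{j-t},
\end{equation}
where $\eta\in(\spr(Q_1),1)$ is fixed. Let $H^*$ be distributed as $\sum_{k\le0}W_{k,0}$ under the two-sided stationary state-action process. Appendix~\ref{app} shows that $|e_t|+|F_t|\le KH_t$ and bounds the tails of $H^*$, $H_t$ and $Y_t$.

\subsection{A Drift Inequality for the Logarithm of the Error}\label{sec-4.1}

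In this subsection no constant depends on the initial condition. Call a scalar, vector or matrix process $X_t$ a \emph{fluctuation} if $X_t=\xi_t+G_t-G_{t+1}$, where
\begin{equation}\label{eq-fluct}
\begin{gathered}
G_t\text{ is }\cF_t\text{-measurable},\qquad \xi_t\text{ is }\cF_{t+1}\text{-measurable},\\
\E_t\xi_t=0,\qquad|G_t|\le KH_t,\qquad|\xi_t|\le KY_t .
\end{gathered}
\end{equation}
If $U_t$ is adapted and $|U_t|\le KH_t$, then $U_t-\E_tU_{t+1}$ is a fluctuation. Define
\[
C_t=e_t\rho_t(\gamma_{t+1}\phi_{t+1}-\phi_t)^\top,\qquad w_t=e_t\rho_tR_t+C_t\theta^* .
\]
Then $\E_tC_t$ is $e_t$ times row $S_t$ of $(Q_1-I)\Phi$, and $\E_t[e_t\rho_tR_t]=e_tr_\pi(S_t)$. By Propositions~\ref{prop-dom} and~\ref{prop-poisson}, together with \eqref{eq-Cb} and $C\theta^*+b=0$, both $C_t-C$ and $w_t$ are fluctuations.

We treat two cases together:
\begin{enumerate}
\item[(a)] $x_t=\theta_t-\theta^*$ and $y_t=(x_t,\delta)\in\re^{n+1}$, where $\delta\in(0,1]$;
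\item[(b)] $x_t=\theta_t-\theta_t'$ as in Theorem~\ref{thm-fixed}(i), $y_t=(x_t,0)$, and $\delta=1$.
\end{enumerate}

\begin{prop}\label{prop-drift}
Let $q$ be a companion of a trace exponent. For every sufficiently small $\epsilon_0\in(0,1]$, depending only on $q$ and the problem data, the following holds. Suppose
\begin{equation}\label{eq-small}
\alpha_t^{q-1}\le\epsilon_0\delta^q,\qquad|\alpha_{t+1}/\alpha_t-1|\le\epsilon_0\delta\qquad\text{for all }t\ge k_0,
\end{equation}
and put $\beta_t=\alpha_t/\delta$. Then there are real processes $\xi_t,G_t$ satisfying \eqref{eq-fluct} such that, for $t\ge k_0$ and on $\{y_{t+1}\ne0\}$,
\begin{equation}\label{eq-drift}
\log\frac{|y_{t+1}|}{|y_t|}\le c\alpha_t\Big(\frac14-\frac{|x_t|^2}{|y_t|^2}\Big)+\beta_t\xi_t+\beta_tG_t-\beta_{t+1}G_{t+1}.
\end{equation}
\end{prop}

\begin{proof}
Put $\epsilon=\epsilon_0\delta$, $\bar\beta=\epsilon^{1/(q-1)}$ and $f(y)=y\min\{1,\bar\beta y\}$. By \eqref{eq-small}, $\beta_t\le\bar\beta$ and $|\beta_{t+1}-\beta_t|\le\epsilon\beta_t$.

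\smallskip\noindent\emph{Step 1: one update.} Let
\[
D_t=\begin{pmatrix}C_t&w_t/\delta\\0&0\end{pmatrix},\qquad \bar D=\begin{pmatrix}C&0\\0&0\end{pmatrix},\qquad\tilde y=(I+\alpha_tD_t)y_t .
\]
A projection onto a closed convex set satisfies
\[
|\Pi_Bv-\Pi_Bv'|^2+|(v-v')-(\Pi_Bv-\Pi_Bv')|^2\le|v-v'|^2 .
\]
Since $\Pi_B\theta^*=\theta^*$, in both cases this gives
\[
|y_{t+1}|^2+|\tilde y-y_{t+1}|^2\le|\tilde y|^2 .
\]
On $\{y_{t+1}\neq0\}$, the vectors $\tilde y$ and $y_t$ are therefore nonzero. With $\omega=|\tilde y-y_{t+1}|/|\tilde y|\in[0,1)$, we get $\log|y_{t+1}|\le\log|\tilde y|-\omega^2/2$.

Let $u_t=y_t/|y_t|$, with $u_t=0$ if $y_t=0$, and let $z=\alpha_t|D_t|\le K\beta_tY_t$. The quantity $\log(|\tilde y|/|y_t|)$ is at most $\alpha_tu_t^\top D_tu_t+z^2/2$. It is also at most $z\le\alpha_tu_t^\top D_tu_t+2z$. Hence
\begin{equation}\label{eq-one}
\log\frac{|y_{t+1}|}{|y_t|}\le\alpha_tu_t^\top D_tu_t+K\beta_tf(Y_t)-\frac{\omega^2}2 .
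\end{equation}
The inequality $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v|$, applied twice, gives
\begin{equation}\label{eq-dir}
|u_{t+1}-u_t|\le2\min\{1,z\}+2\omega .
\end{equation}

\smallskip\noindent\emph{Step 2: averaging.} Since $\delta\le1$, the process $\delta(D_t-\bar D)$ is a fluctuation $\Xi_t+U_t-U_{t+1}$, with constants independent of $\delta$. Thus
\[
\alpha_tu_t^\top D_tu_t=\alpha_tu_t^\top\bar Du_t+\beta_tX_t+\beta_t\big(u_{t+1}^\top U_{t+1}u_{t+1}-u_t^\top U_{t+1}u_t\big),
\]
where $X_t=u_t^\top\Xi_tu_t+u_t^\top U_tu_t-u_{t+1}^\top U_{t+1}u_{t+1}$ is a fluctuation. By \eqref{eq-dir}, the last term is at most $K\beta_tf(Y_t)+K\beta_tH_t\omega$. The part involving $\omega$ is offset by the gain from the projection in \eqref{eq-one}:
\[
K\beta_tH_t\omega-\omega^2/2\le\min\{K\beta_tH_t,(K\beta_tH_t)^2\}\le K'\beta_tf(Y_t).
\]
Using Theorem~\ref{thm-yu}(i), we obtain
\begin{equation}\label{eq-two}
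\log\frac{|y_{t+1}|}{|y_t|}\le-c\alpha_t\frac{|x_t|^2}{|y_t|^2}+\beta_t\big(X_t+Kf(Y_t)\big).
\end{equation}

\smallskip\noindent\emph{Step 3: the remainder.} We have $f(Y_t)\le Y_t$ and $f(Y_t)\le(1+|R_t|)^2f(H_t)$. So $f(Y_t)-\E_tf(Y_t)$ is a fluctuation, and $\E_tf(Y_t)\le Kf(H_t)$. By Proposition~\ref{prop-tail}(ii), $\E f(H^*)\le K\bar\beta^{q-1}=K\epsilon$. Apply Proposition~\ref{prop-onesided} to $f$ and to the identity function. This gives fluctuations $X_t',X_t''$ with
\[
X_t+Kf(Y_t)\le K_1\epsilon+X_t',\qquad 0\le K_1-H_t+X_t'' .
\]
For any $K_2\ge0$ with $K_2\epsilon\le1$, it follows that
\[
X_t+Kf(Y_t)\le K_1(1+K_2)\epsilon-K_2\epsilon H_t+\xi_t+G_t-G_{t+1},
\]
where $\xi_t+G_t-G_{t+1}=X_t'+K_2\epsilon X_t''$. The constants of this fluctuation do not depend on $K_2$. We may therefore fix $K_2$ so that $|G_{t+1}|\le K_2H_t$, provided $\epsilon_0\le1/K_2$. Then
\[
\beta_t(G_t-G_{t+1})\le\beta_tG_t-\beta_{t+1}G_{t+1}+K_2\epsilon\beta_tH_t .
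\]
On substituting into \eqref{eq-two}, the terms in $H_t$ cancel. What remains is $K_1(1+K_2)\epsilon\beta_t=K_1(1+K_2)\epsilon_0\alpha_t$, which is at most $c\alpha_t/4$ for small $\epsilon_0$.
\end{proof}

From now on we fix $\epsilon_0$ so that, in addition, $(1+\epsilon_0)\eta<1$ and $c\epsilon_0\le1/4$. Condition \eqref{eq-small} implies $\alpha_t\le\epsilon_0$.

\subsection{Proofs of Theorems~\ref{thm-dim} and~\ref{thm-const} and Corollary~\ref{cor-rate}}

\subsubsection{A Maximal Inequality}

The conditional variances of the martingale in \eqref{eq-drift} are themselves heavy-tailed, so we cannot apply a Fuk--Nagaev inequality with a deterministic variance bound. We instead count the visits of $\beta_tH_t$ to each dyadic range.

\begin{lem}\label{lem-max}
Let $p$ be admissible with companion $q$, and let $m>p/2$ be an integer. Let $J$ be a finite interval of times, with deterministic weights $\beta_t>0$ satisfying $\beta_{t+1}\le(1+\epsilon_0)\beta_t$ on $J$. If $\xi_t$ is real and $\cF_{t+1}$-measurable, $\E_t\xi_t=0$ and $|\xi_t|\le Y_t$, then
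\[
\Pr\Big(\max_{j\in J}\Big|\sum_{t\in J,\,t\le j}\beta_t\xi_t\Big|\ge1\Big)\le K(\Sigma_p+\Sigma_q^m),\qquad\text{where }\Sigma_u=\sum_{t\in J}\beta_t^u .
\]
\end{lem}

\begin{proof}
Let $\xi_t'=\xi_t\I(\beta_tY_t\le1)-\E_t[\xi_t\I(\beta_tY_t\le1)]$. Integrating the bound $\Pr(Y_t>x)\le Kx^{-p}$ of Proposition~\ref{prop-tail}(iii), and using $1<p<2m$, gives
\begin{equation}\label{eq-trunc}
\sum_{t\in J}\E|\beta_t(\xi_t-\xi_t')|\le K\Sigma_p,\qquad\sum_{t\in J}\E|\beta_t\xi_t'|^{2m}\le K\Sigma_p .
\end{equation}
By the first bound and Markov's inequality, it suffices to treat the martingale with increments $\beta_t\xi_t'$, at level $1/2$. Its predictable quadratic variation is at most $KZ$, where
\[
Z=\sum_{t\in J}(\beta_tH_t)^2\,\I(\beta_tH_t\le1).
\]
The Burkholder--Rosenthal inequality \cite[Theorem 2.11]{HH} bounds the $2m$-th moment of its maximum by $K(\E Z^m+\sum_t\E|\beta_t\xi_t'|^{2m})$. It remains to show that $\E Z^m\le K(\Sigma_p+\Sigma_q^m)$.

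For $v\in\{1,\frac12,\frac14,\ldots\}$, let $n_v$ be the number of $t\in J$ for which the event $\mathcal E_t=\{v/2<\beta_tH_t\le v\}$ occurs. Then $Z\le\sum_vv^2n_v$. Put
\[
a_v=\sum_{t\in J}\Pr(4H_0\beta_tH^*>v).
\]
By \eqref{eq-transfer}, $\E n_v\le Ka_v$. On $\mathcal E_t$, for $j\ge t$, \eqref{eq-split} gives
\[
\Pr_t(\mathcal E_j)\le\Pr_t\big(W_{t,j}\beta_j/\beta_t>1/4\big)+\Pr_t\big(\beta_jH_j^t>v/4\big).
\]
The first term is at most $K((1+\epsilon_0)\eta)^{j-t}$. Using \eqref{eq-transfer} for the second, we get $\sum_{j\in J,\,j\ge t}\Pr_t(\mathcal E_j)\le K(1+a_v)$ on $\mathcal E_t$. Successive conditioning, as in Kac's moment formula, yields
\[
\E n_v^m\le m!\sum_{t_1\le\cdots\le t_m}\Pr(\mathcal E_{t_1}\cap\cdots\cap\mathcal E_{t_m})\le Ka_v(1+a_v)^{m-1}.
\]
By Minkowski's inequality, $(\E Z^m)^{1/m}\le K\sum_vv^2(a_v^{1/m}+a_v)$. Since $a_v\le Kv^{-p}\Sigma_p$ and $p/m<2$, we have $\sum_vv^2a_v^{1/m}\le K\Sigma_p^{1/m}$. Finally, Proposition~\ref{prop-tail}(ii) gives
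\[
\sum_vv^2a_v\le K\sum_{t\in J}\E\min\{1,\beta_tH^*\}^2\le K\Sigma_q .\qedhere
\]
\end{proof}

\subsubsection{A Deviation Bound}

Put $\tau(t,k)=\sum_{j=t}^{k-1}\alpha_j$, which is zero for $t\ge k$, and
\[
V_t=\tfrac12\log\big(1+|\theta_t-\theta^*|^2/\delta^2\big).
\]
All our upper bounds on deviations follow from the next proposition.

\begin{prop}\label{prop-dev}
Let $p,q,m$ be as in \eqref{eq-Psi}, let $\delta\in(0,1]$, and assume \eqref{eq-small}. For $k_0\le k\le l\le\infty$ and $z\ge1$,
\begin{equation}\label{eq-dev}
\Pr\Big(V_{k_0}\le\tfrac c8\tau(k_0,k),\ \sup_{t\in[k,l]}|\theta_t-\theta^*|>3^z\delta\Big)\le K\sum_{t=k_0}^l\frac{\alpha_t\Psi(\alpha_t,\delta)}{(z+\tau(t,k))^p}.
\end{equation}
\end{prop}

\begin{proof}
We may assume $l<\infty$. Since $\alpha_t^{q-1}\delta^{-q}\le1$, increasing $m$ strengthens the claim, so we may also assume that $m$ is an integer with $m(q-1)\ge p$. Use Proposition~\ref{prop-drift} in case (a), where $V_t=\log(|y_t|/\delta)$, and set
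\[
Z(\sigma,j)=\sum_{t=\sigma}^{j-1}\beta_t\xi_t+\beta_\sigma G_\sigma-\beta_jG_j .
\]

On the event in \eqref{eq-dev}, choose $j\in[k,l]$ with $|x_j|>3^z\delta$, so that $V_j>z$. Whenever $|x_t|>\delta$, the drift term in \eqref{eq-drift} is at most $-c\alpha_t/4$. Suppose first that $|x_t|\le\delta$ for some $t\in[k_0,j]$, and let $\sigma$ be the last such time. Then $V_\sigma\le\frac12\log2$ and $c\alpha_\sigma/2\le1/8$, so summing \eqref{eq-drift} gives
\[
Z(\sigma,j)\ge z-\tfrac12+\tfrac c4\tau(\sigma,j).
\]
If there is no such time, take $\sigma=k_0$. The bound on $V_{k_0}$ then gives $Z(\sigma,j)\ge z+\frac c8\tau(\sigma,j)$. In either case, with $c_1=\min\{1/2,c/8\}$,
\begin{equation}\label{eq-excursion}
Z(\sigma,j)\ge c_1\big(z+\tau(\sigma,j)\big).
\end{equation}

We cover the possible pairs $(\sigma,j)$ by deterministic intervals. For $v\in\{z,2z,4z,\ldots\}$ and integers $a\ge0$, let
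\[
J_{v,a}=\big\{t\in[k_0,l]\ \big|\ 2v(a-1)\le\tau(k_0,t)-\tau(k_0,k)<2v(a+1)\big\}.
\]
Choose $v$ with $v\le z+\tau(\sigma,j)<2v$. Then $\sigma$ and $j$ lie in a common $J_{v,a}$, and $Z(\sigma,j)\ge c_1v$ by \eqref{eq-excursion}.

Fix $J=J_{v,a}$. Apply Lemma~\ref{lem-max} with weights $K\beta_t/v$, and use a union bound for the terms $\beta_tG_t$. The probability that $Z(\sigma,j)\ge c_1v$ for some $\sigma\le j$ in $J$ is at most
\[
Kv^{-p}\sum_{t\in J}\beta_t^p+Kv^{-qm}\Big(\sum_{t\in J}\beta_t^q\Big)^m .
\]
Since $\sum_{t\in J}\alpha_t\le5v$, Jensen's inequality gives
\[
\Big(\sum_{t\in J}\beta_t^q\Big)^m\le(5v)^{m-1}\sum_{t\in J}\alpha_t\big(\alpha_t^{q-1}\delta^{-q}\big)^m .
\]
The probability is therefore at most $Kv^{-p}\sum_{t\in J}\alpha_t\Psi(\alpha_t,\delta)$. For each $v$, a time $t$ belongs to at most two of the $J_{v,a}$, and to none unless $2v\ge\tau(t,k)$. Summing over $a$ and $v$ proves \eqref{eq-dev}.
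\end{proof}

We will use the integral comparison
\begin{equation}\label{eq-int}
\sum_{t<k}\frac{\alpha_t}{(z+\tau(t,k))^p}\le\int_0^\infty\frac{dx}{(z+x)^p}=\frac{z^{1-p}}{p-1}.
\end{equation}

\subsubsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm-dim}]
Choose a companion $q$ and $m$ with $m(q-1)\ge p$. Fix $k_0$ so large that \eqref{eq-small} holds for $\delta/3$, and $\Psi(\alpha_t,\delta/3)\le2\alpha_t^{p-1}(\delta/3)^{-p}$ for $t\ge k_0$. Proposition~\ref{prop-dev}, with $\delta/3$ and $z=1$, gives the stated bound for $k\ge k_0$ with
\[
\epsilon_k=\Pr\big(V_{k_0}>\tfrac c8\tau(k_0,k)\big)+K\delta^{-p}\sum_{t=k_0}^{k-1}\frac{\alpha_t^p}{(1+\tau(t,k))^p}.
\]
For $k<k_0$ take $\epsilon_k=1$. The first term tends to zero because $V_{k_0}$ is finite and $\tau(k_0,k)\to\infty$. In the sum, each fixed term tends to zero. By \eqref{eq-int}, the terms with $t\ge t_0$ contribute at most $\sup_{t\ge t_0}\alpha_t^{p-1}/(p-1)$, which is small for large $t_0$. Hence $\epsilon_k\to0$. The last two claims follow by taking $l=k$ and $l=\infty$.
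\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-const}]
If $\alpha^{q-1}>\epsilon_0(\delta/3)^q$, then $\Psi(\alpha,\delta)$ is bounded below and the claim holds for large $K$. Otherwise apply Proposition~\ref{prop-dev} with $\delta/3$, $z=1$ and $k_0=0$. The hypothesis on $k$ gives $V_0\le c\alpha k/8$. The terms with $t<k$ contribute at most $K\Psi(\alpha,\delta)$ by \eqref{eq-int}, and the others at most $K(1+T)\Psi(\alpha,\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-rate}]
We use Proposition~\ref{prop-dev} with $z=1$ and $k_0=\lfloor k/2\rfloor$. For $t\ge k_0$ we have $\alpha_t\le2\alpha_k$ and $|\alpha_{t+1}/\alpha_t-1|\le2/k$. Also, $\tau(k_0,k)$ is of order $k^{1-\nu}$.

(i) Take $l=k$, $m=1$ and $\delta=x\alpha_k^{1-1/q}$, where $x$ is large and fixed. For large $k$, \eqref{eq-small} holds and $\Psi(\alpha_t,\delta)\le Kx^{-q}$ for $t\ge k_0$. By Theorem~\ref{thm-dim}, $\theta_{k_0}$ is bounded in probability, so $V_{k_0}/\log k$ is too. Thus $\Pr(V_{k_0}>\frac c8\tau(k_0,k))\to0$. By \eqref{eq-dev} and \eqref{eq-int},
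\[
\limsup_{k\to\infty}\Pr\big(|\theta_k-\theta^*|>3x\alpha_k^{1-1/q}\big)\le Kx^{-q}.
\]

(ii) Choose $u'>\max\{u,0\}$ below the stated threshold. There is a companion $q$ with $u'<\nu(1-1/q)$: take $q=p$ if $p<2$, and $q$ close to $2$ otherwise. Let $k$ run through the powers of $2$, with $l=2k$ and $\delta=k^{-u'}$. For large $k$, \eqref{eq-small} holds, and the right side of \eqref{eq-dev} is
\[
O\big(k^{1-p(\nu-u')}+k^{1-m(\nu(q-1)-u'q)}\big).
\]
For large $m$ both exponents are negative, so these bounds are summable. By Theorem~\ref{thm-dim}, $\{\theta_t\}$ is almost surely bounded, so almost surely $V_{k_0}\le\frac c8\tau(k_0,k)$ for all large $k$. The Borel--Cantelli lemma gives $\sup_{t\in[k,2k]}|\theta_t-\theta^*|\le3k^{-u'}$ for all large $k$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm-lower} and Corollary~\ref{cor-iff}}

We show that the follow-on trace reaches the level $\delta/\alpha_t$ with the required probability, and that it then forces a large update.

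\begin{proof}[Proof of Theorem~\ref{thm-lower}]
We may assume $l<\infty$. No constant in this proof depends on the initial condition. Assumption~\ref{a-feat} implies that $i(s_0)>0$ for some state $s_0$. Let
\[
F_t^\circ=i(s_0)^{-1}\sum_{j=1}^ti(S_j)W_{j,t}.
\]
Then $F_t\ge i(s_0)F_t^\circ$, $F_t^\circ\le KH_t^0$, and $F_j^\circ\le W_{t,j}F_t^\circ+KH_j^t$ for $j\ge t$.

\smallskip\noindent\emph{Step 1: one cycle.} Start the state process at $s_0$, and let $\Delta$ be the first $j\ge1$ with $S_j=s_0$ and $W_{0,j}\le1/2$. If $\Delta>2t$, then either $s_0$ is not visited in $[t,2t]$, or $W_{0,j}>1/2$ for some $j\ge t$. Both events have exponentially small probability, by irreducibility and \eqref{eq-split}. Hence $\E\Delta<\infty$.

For $z\ge1$, let $\sigma$ be the first $j$ with $W_{0,j}>z$. Take $h>0$ with $Q_\kappa h=h$. The martingale $h(S_j)W_{0,j}^\kappa$, stopped at $\min\{\sigma,\Delta\}$, is bounded. Optional stopping gives
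\[
h(s_0)\le(\bar gz)^\kappa\max_sh(s)\cdot\Pr(\sigma<\Delta)+2^{-\kappa}h(s_0).
\]
Also $\Pr(t\le\sigma<\infty)\le K\eta^t$. Thus for some $c_1>0$,
\begin{equation}\label{eq-cycle}
\Pr(\sigma<\Delta,\ \sigma<t)\ge c_1z^{-\kappa}\qquad\text{whenever }t\ge K\log(2z).
\end{equation}

\smallskip\noindent\emph{Step 2: a lower bound on the tail.} Return to an arbitrary initial state. Let $T_0$ be the first positive time at which $s_0$ is visited. Let $T_{a+1}$ be the first $t>T_a$ with $S_t=s_0$ and $W_{T_a,t}\le1/2$. These times form a renewal process with gaps distributed as $\Delta$. Let $u(j)$ be the probability of a renewal at $j$. For $j\ge1$, the probability of no renewal in $[j,j+L_1)$ is at most
\[
\Pr(T_0>L_1)+\sum_{a>L_1}\Pr(\Delta\ge a).
\]
Fix $L_1$ so that this is at most $1/2$ for every initial state. Then $u$ sums to at least $1/2$ over every such interval.

Decomposing according to the last renewal up to time $t$ gives
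\[
\Pr(F_t^\circ>z)\ge\sum_{j<t}u(t-j)\Pr(\sigma=j<\Delta),
\]
where the last probability refers to the cycle in Step 1. Summing over $t$ and using \eqref{eq-cycle},
\begin{equation}\label{eq-lowtail}
\sum_{t=t_0}^{t_0+L_1-1}\Pr(F_t^\circ>z)\ge\tfrac12c_1z^{-\kappa}\qquad\text{whenever }t_0\ge K\log(2z).
\end{equation}

\smallskip\noindent\emph{Step 3: a second moment argument.} Let $z_t=K_*\delta/\alpha_t\ge1$, where $K_*\ge1$ is a constant determined in Step 4. The constant $L$ is chosen after $K_*$. Let $J=[k,l-|\S|-1]$, let $\mathcal N$ count the $t\in J$ with $F_t^\circ>z_t$, and put $\Sigma=\sum_{t=k}^lz_t^{-\kappa}$.

Divide $J$ into blocks of length $L_1$ and a shorter remainder. For large $L$ there is at least one block, and \eqref{eq-lowtail} applies to each block with $z$ equal to the largest $z_t$ in it. Since $z_t$ changes by a bounded factor over $2L_1+|\S|+1$ steps, we get $\E\mathcal N\ge\Sigma/K$.

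Take $L$ large enough that $(1+1/L)\eta\le(1+\eta)/2$. By \eqref{eq-split} and Proposition~\ref{prop-tail} with $p=\kappa$,
\[
\sum_{j\in J,\,j\ge t}\Pr_t(F_j^\circ>z_j)\le K\big(F_t^\circ/z_t+\Sigma\big),\qquad
\E\big[(F_t^\circ/z_t)\,\I(F_t^\circ>z_t)\big]\le Kz_t^{-\kappa}.
\]
Hence $\E\mathcal N^2\le K\Sigma(1+\Sigma)$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-second}
\Pr(\mathcal N\ge1)\ge(\E\mathcal N)^2/\E\mathcal N^2\ge\min\{1,\Sigma\}/K .
\end{equation}

\smallskip\noindent\emph{Step 4: a large update.} Consider the first $t\in J$ with $F_t^\circ>z_t$. Since $Q_1$ is irreducible, there is a path from $S_t$ to $s_1$, of between $1$ and $|\S|$ steps, on which all the multipliers $g_j$ are positive. It is followed with conditional probability bounded away from zero. At its end time $t'$ we have $F_{t'}\ge F_t/K$, and \eqref{eq-traces} gives
\[
|e_{t'}|+\bar g\,|e_{t'-1}|\ge M_{t'}|\phi(s_1)|\ge(1-\lambda(s_1))\,|\phi(s_1)|\,F_{t'} .
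\]
Consequently there is $c_2>0$, independent of $K_*$, such that the stopping time
\[
\zeta=\min\{j\ge k\mid\alpha_j|e_j|\ge c_2K_*\delta\}
\]
satisfies $\Pr(\zeta<l)\ge c_2\Pr(\mathcal N\ge1)$.

By Assumption~\ref{a-nd}(iii), there is $c_3>0$ such that, given $\cF_\zeta$, with probability at least $c_3$,
\[
\rho_\zeta\big|R_\zeta+(\gamma_{\zeta+1}\phi_{\zeta+1}-\phi_\zeta)^\top\theta^*\big|\ge c_3 .
\]
Choose $\delta_0\le1$ so that $N_{2\delta_0}(\theta^*)\subset B$ and $\rho_j|\gamma_{j+1}\phi_{j+1}-\phi_j|\,\delta_0\le c_3/2$ always. Set $K_*=\max\{1,6/(c_2c_3)\}$. If the displayed event occurs and $\theta_\zeta\in N_\delta(\theta^*)$, then the update before projection has length at least $3\delta$. The resulting point is at distance at least $2\delta$ from $\theta^*$. Its projection is either the point itself or a boundary point of $B$, so $\theta_{\zeta+1}\notin N_\delta(\theta^*)$. The probability in the theorem is therefore at least $c_2c_3\Pr(\mathcal N\ge1)$, and \eqref{eq-second} completes the proof.
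\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-iff}]
By Lemma~\ref{lem-kappa}, $\kappa$ is admissible. The sufficient conditions follow from Theorems~\ref{thm-dim} and~\ref{thm-const} with $p=\kappa$ and $m$ large.

For necessity, fix $\delta=\delta_0$. Assumption~\ref{a-step} gives $\log(1/\alpha_t)=o(t)$, so the stepsize conditions of Theorem~\ref{thm-lower} hold for all large $k$. In (iii) they hold for small $\alpha$ because $\alpha k_\alpha\to\infty$. On segments with at most $L+1$ terms, the sum of $\alpha_t^\kappa$ tends to zero in any case. This proves necessity in (i) and (iii).

Finally, suppose $\sum_t\alpha_t^\kappa=\infty$, and let $\mathcal E$ be the event that $\theta_t\notin N_\delta(\theta^*)$ infinitely often. Apply Theorem~\ref{thm-lower} to the process restarted at time $j$, with $l=\infty$, and let $k\to\infty$. This gives $\Pr_j(\mathcal E)\ge1/L$ for every $j$. By L\'evy's zero--one law, $\Pr(\mathcal E)=1$.
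\end{proof}

\begin{rem}[on the law of the iterated logarithm]
In Step 4 we have $\alpha_\zeta|w_\zeta|\ge6\delta$ on the displayed event. With $\alpha_t=(t+1)^{-1/\kappa}$, the same zero--one argument gives $\limsup_tt^{-1/\kappa}|w_t|>0$ almost surely. So under Assumption~\ref{a-nd} with $\kappa<2$, the sums $\sum_{j<t}w_j$ are not $O(\sqrt{t\log\log t})$. The iterated logarithm bound left open in \cite{LCZ} therefore fails in general for ETD($\lambda$).\qed
\end{rem}

\subsection{Proof of Theorem~\ref{thm-fixed}}

Take $\bar\alpha=\epsilon_0^{1/(q-1)}$, so that \eqref{eq-small} holds with $\delta=1$ and $k_0=0$.

\begin{proof}[Proof of (i)]
If the two sequences meet, they agree from then on. Otherwise case (b) of Proposition~\ref{prop-drift} gives
\[
\log|\theta_t-\theta_t'|\le\log|\theta_0-\theta_0'|-\tfrac34c\alpha t+\alpha\Big(\sum_{j<t}\xi_j+G_0-G_t\Big).
\]
By Proposition~\ref{prop-tail}(iii), $\sup_t\E Y_t^u<\infty$ for some $u\in(1,2)$. Thus $\sum_tt^{-u}\E|\xi_t|^u<\infty$, and the martingale strong law \cite[Theorem 2.18]{HH} gives $t^{-1}\sum_{j<t}\xi_j\to0$ almost surely. The Borel--Cantelli lemma gives $G_t/t\to0$.
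\end{proof}

\begin{proof}[Proof of (ii)]
For each transition and reward, the update is continuous in $(e,F,\theta)$. By dominated convergence, the transition operator $\mathcal P$ of the chain maps bounded continuous functions to bounded continuous functions.

Start from $e_0=0$, $F_0=0$, $\theta_0=\theta^*$. By \eqref{eq-dev} and \eqref{eq-int}, $\Pr(|\theta_k-\theta^*|>3^z)\le Kz^{1-p}$ for all $k$ and $z\ge1$. The traces are also tight, by Propositions~\ref{prop-dom} and~\ref{prop-tail}. The time-averaged distributions of the chain therefore have a weak limit point $\mu_\alpha$, which is invariant by the continuity just noted. Theorem~\ref{thm-const} and the portmanteau theorem bound its mass on the open set $\{|\theta-\theta^*|>\delta\}$.

By Theorem~\ref{thm-yu}(ii), any two invariant probability measures have the same $(S,e,F)$-marginal. Couple them so that these coordinates agree, and run both chains on the same data. By (i), the distance between the chains tends to zero almost surely. Both chains are stationary, so the two measures give the same integral to every bounded Lipschitz function. Hence they coincide.
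\end{proof}

\begin{proof}[Proof of (iii)]
Let $\hat\mu_t$ be the occupation probability measures. They are almost surely tight, by Theorem~\ref{thm-yu}(ii) and the compactness of $B$. For bounded continuous $f$, the strong law for bounded martingale differences gives $\int(f-\mathcal Pf)\,d\hat\mu_t\to0$ almost surely. Apply this to a countable family of such $f$ that determines probability measures. Almost surely, every weak limit point of $\hat\mu_t$ is then invariant, and so equals $\mu_\alpha$. Since $\theta$ is a bounded continuous function on the state space, the averaged iterates converge to $\bar\theta_\alpha$.

The exponent $q$ is admissible and is its own companion. So (ii) and the boundedness of $B$ give $\mu_\alpha(|\theta-\theta^*|>\delta)\le\min\{1,K_B\alpha^{q-1}\delta^{-q}\}$ for all $\delta>0$. Integrating over $\delta$ proves the last claim.
\end{proof}

\section{Discussion}\label{sec-5}

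\subsection{Off-policy TD($\lambda$)}

For constant $\gamma<1$ and $\lambda$, off-policy TD($\lambda$) uses \eqref{eq-alg} with $e_t=\lambda\gamma\rho_{t-1}e_{t-1}+\phi_t$. Its mean equation is given by \eqref{eq-Cb} with $\bar M=\mathrm{diag}(d)$. Suppose its matrix $C$ is negative definite. Define $H_t$ and $Q_p$ using the multipliers $g_t=\lambda\gamma\rho_{t-1}$. Then $|e_t|\le KH_t$ is immediate. The proof of Proposition~\ref{prop-poisson} applies with $u=(I-\lambda\gamma P_\pi)^{-1}f$, $v=0$ and $\psi=\phi_u$. The remaining arguments for the upper bounds use nothing else about the traces. Hence Theorems~\ref{thm-dim} and~\ref{thm-const} and Corollary~\ref{cor-rate} hold for this algorithm too.

\subsection{Open Issues}

We have determined exponents but not useful numerical constants. The exact conditions in Corollary~\ref{cor-iff} require Assumption~\ref{a-nd}. When $P_\pi\Gamma$ is reducible, $\kappa$ need not be a trace exponent, and we expect that logarithmic factors can enter the critical condition. Theorem~\ref{thm-fixed} covers only small stepsizes, whereas the perturbed algorithm of \cite{Yu16} has a unique invariant probability measure for every stepsize. We have not studied the biased variants in \cite{Yu16}. Finally, for $\kappa<2$ our bounds suggest that $(\theta_t-\theta^*)/\alpha_t^{1-1/\kappa}$ has a stable limit law under a nonlattice condition, but we have not proved this.

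\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem{BMP} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{BDMZ} D. Buraczewski, E. Damek, T. Mikosch, and J. Zienkiewicz. Large deviations for solutions to stochastic recurrence equations under Kesten's condition. \emph{Ann. Probab.}, 41, 2013. arXiv:1307.6677.

\bibitem{DMNSW} A. Durmus, E. Moulines, A. Naumov, S. Samsonov, and H.-T. Wai. On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning. \emph{COLT}, 2021. arXiv:2102.00185.

\bibitem{Goldie} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.}, 1:126--166, 1991.

\bibitem{GXL} Z. Guan, T. Xu, and Y. Liang. PER-ETD: A polynomially efficient emphatic temporal difference learning method. \emph{ICLR}, 2022. arXiv:2110.06906.

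\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{HTMM} A. Hallak, A. Tamar, R. Munos, and S. Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. \emph{AAAI}, 2016.

\bibitem{Kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131:207--248, 1973.

\bibitem{KS} M. A. Kouritzin and S. Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. arXiv:1501.02414, 2015.

\bibitem{KY} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2nd edition, 2003.

\bibitem{LCZ} S. D. Liu, S. Chen, and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. \emph{J. Mach. Learn. Res.}, 26, 2025. arXiv:2401.07844.

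\bibitem{MCLZ} V. Mahadevan, C. Chen, S. D. Liu, and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. \emph{ICML}, 2026. arXiv:2605.31172.

\bibitem{NNNM} H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

\bibitem{Roit} A. Roitershtein. One-dimensional linear recursions with Markov-dependent coefficients. \emph{Ann. Appl. Probab.}, 17:572--608, 2007.

\bibitem{SMW} R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{J. Mach. Learn. Res.}, 17, 2016. arXiv:1503.04269.

\bibitem{WGZSE} H. Wang, M. G\"urb\"uzbalaban, L. Zhu, U. \c{S}im\c{s}ekli, and M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. \emph{NeurIPS}, 2021.

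\bibitem{Yu15} H. Yu. On convergence of emphatic temporal-difference learning. \emph{COLT}, 2015. Numbering follows arXiv:1506.02582.

\bibitem{Yu16} H. Yu. Weak convergence properties of constrained emphatic temporal-difference learning with constant and slowly diminishing stepsize. \emph{J. Mach. Learn. Res.}, 17(219):1--58, 2016. Numbering follows arXiv:1511.07471.

\bibitem{YMS} H. Yu, A. R. Mahmood, and R. S. Sutton. On generalized Bellman equations and temporal-difference learning. \emph{J. Mach. Learn. Res.}, 19, 2018. arXiv:1704.04463.

\bibitem{ZW} S. Zhang and S. Whiteson. Truncated emphatic temporal difference methods for prediction and control. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:2108.05338.

\end{thebibliography}

\appendix
\section{Key Properties of the Traces}\label{app}

We prove four properties of the traces, in the notation of \eqref{eq-H} and \eqref{eq-split}. The constants here are independent of the initial condition, except in Proposition~\ref{prop-tail}(iii).

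\begin{prop}[domination]\label{prop-dom}
$|F_t|+|e_t|\le KH_t$ for all $t$.
\end{prop}

\begin{proof}
Let $K_0=\max\{1,\max_si(s)\}$ and $K_1=\max\{1,K_0\max_s|\phi(s)|\}$. By induction, $|F_t|\le K_0H_t$. If $|e_{t-1}|\le K_1H_{t-1}$, then
\[
|e_t|\le K_1\big(\lambda_tg_tH_{t-1}+\lambda_t+(1-\lambda_t)H_t\big)=K_1H_t .\qedhere
\]
\end{proof}

The next result is an upper bound of Kesten--Goldie type \cite{Kesten,Goldie,Roit}. Its proof needs no irreducibility of $Q_p$ and no nonlattice condition. A matrix equivalent to $Q_2$ was used in \cite{HTMM} to bound the variance of the follow-on trace.

Conditioning the stationary process on its state at one time shows that, for nonnegative nondecreasing $f$,
\begin{equation}\label{eq-transfer}
\E f(H_t)\le K\,\E f(H_0H^*),\qquad\E_tf(H_j^t)\le K\,\E f(H^*),
\end{equation}
with $K=1/\min_sd(s)$.

\begin{prop}[tails]\label{prop-tail}
Let $p$ be a trace exponent with companion $q$. For all $x,\beta>0$:
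\begin{enumerate}
\item[\rm(i)] $\Pr(H^*>x)\le x^{-1}\E[H^*\I(H^*>x)]\le Kx^{-p}$;
\item[\rm(ii)] $\E[H^*\min\{1,\beta H^*\}]\le K\beta^{q-1}$;
\item[\rm(iii)] if $p$ is admissible, then $\sup_t\Pr(Y_t>x)\le Kx^{-p}$.
\end{enumerate}
\end{prop}

\begin{proof}
By Minkowski's inequality, \eqref{eq-Q} and Lemma~\ref{lem-kappa}, $\E(H^*)^u<\infty$ for $1\le u<\kappa$. In particular, $\E H^*$ and $\E(H^*)^{p-1}$ are finite.

(i) Work with the stationary process $H_t^*=\sum_{k\le t}W_{k,t}$, which satisfies $H_1^*=g_1H_0^*+1$. Let $h_1=(I-Q_1)^{-1}(1,\ldots,1)^\top$. Scale the vector $h$ with $Q_ph\le h$ so that $h\ge h_1$, and define
\[
\varphi(s,y)=\min\{h(s)(y/x)^p,\ h_1(s)\,y/x\}.
\]
Given the past up to time $0$, the expectation of $\varphi(S_1,g_1H_0^*)$ is at most
\[
\min\big\{h(S_0)(H_0^*/x)^p,\ (h_1(S_0)-1)H_0^*/x\big\}\le\varphi(S_0,H_0^*)-(H_0^*/x)\,\I(H_0^*>x).
\]
On either branch of the minimum, $\partial_y\varphi(s,y)\le p\,h(s)y^{p-1}x^{-p}$. Hence
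\[
\varphi(S_1,H_1^*)\le\varphi(S_1,g_1H_0^*)+Kx^{-p}(H_1^*)^{p-1}.
\]
Take expectations. The terms $\E\varphi(S_1,H_1^*)$ and $\E\varphi(S_0,H_0^*)$ are finite and equal, which leaves (i).

(ii) If $q=2$, then $\kappa>2$ and $\E(H^*)^2<\infty$. If $q<2$, then (i) gives $\Pr(H^*>x)\le Kx^{-q}$ for all $x>0$. The expectation is then at most
\[
K\int_0^{1/\beta}2\beta x^{1-q}\,dx+K\int_{1/\beta}^\infty x^{-q}\,dx\le K'\beta^{q-1}.
\]

(iii) Given $\cF_t$, the distribution of $R_t$ depends only on $S_t$. Call it $\nu_s$ when $S_t=s$. By (i) and \eqref{eq-transfer},
\[
\Pr(Y_t>x)\le\sum_s\int\Pr\Big(H_t>\frac x{1+|r|}\Big)\nu_s(dr)\le Kx^{-p}\sum_s\int(1+|r|)^p\,\nu_s(dr).\qedhere
\]
\end{proof}

The Poisson equation for functions linear in $e_t$ can be solved explicitly. Below, matrices indexed by $\S$ act componentwise on vector-valued functions of the state.

\begin{prop}[Poisson equation]\label{prop-poisson}
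For each $f:\S\to\re$ there is an adapted process $U_t$ with $|U_t|\le K_fH_t$ and
\[
e_tf(S_t)-\Phi^\top\bar M(I-Q_1\Lambda)^{-1}f=U_t-\E_tU_{t+1}.
\]
\end{prop}

\begin{proof}
Define
\[
u=(I-Q_1\Lambda)^{-1}f,\qquad\phi_u(s)=u(s)\phi(s),\qquad v=(I-Q_1)^{-1}Q_1(I-\Lambda)\phi_u,
\]
and $\psi(s)=i(s)(\phi_u(s)+v(s))$. Since $\phi_u+v=(I-Q_1)^{-1}(I-Q_1\Lambda)\phi_u$, the definition of $\bar M$ gives
\[
\bar\psi:=\sum_sd(s)\psi(s)=\Phi^\top\bar Mu .
\]
Let $\tilde U_t=e_tu(S_t)+F_tv(S_t)$. From \eqref{eq-traces} and $M_{t+1}=i(S_{t+1})+(1-\lambda_{t+1})g_{t+1}F_t$,
\begin{align*}
\E_t\tilde U_{t+1}&=e_t\,(Q_1\Lambda u)(S_t)+F_t\,\big(Q_1(I-\Lambda)\phi_u+Q_1v\big)(S_t)+(P_{\pi^o}\psi)(S_t)\\
&=\tilde U_t-e_tf(S_t)+(P_{\pi^o}\psi)(S_t).
\end{align*}
The function $P_{\pi^o}\psi-\bar\psi$ has mean zero under $d$. Since $P_{\pi^o}$ is irreducible, it equals $(I-P_{\pi^o})\chi$ for some function $\chi$ on $\S$. Take $U_t=\tilde U_t+\chi(S_t)$.
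\end{proof}

For nonlinear functions of $H_t$, a one-sided version is enough.

\begin{prop}[Poisson inequality]\label{prop-onesided}
Let $f$ be nondecreasing and $2$-Lipschitz on $[0,\infty)$, with $f(0)=0$. There is an adapted process $U_t$ with $0\le U_t\le KH_t$ and
\[
f(H_t)\le K\,\E f(H^*)+U_t-\E_tU_{t+1},
\]
where $K$ does not depend on $f$.
\end{prop}

\begin{proof}
Set $U_t=\sum_{j\ge t}\E_t[f(H_j)-f(H_j^t)]$. By \eqref{eq-split}, the $j$-th term lies between $0$ and $K\eta^{j-t}H_t$. Since $H_t^t=0$, the Markov property gives
\[
U_t-\E_tU_{t+1}=f(H_t)-\chi(S_t),\qquad\chi(s):=\sum_{j\ge1}\E\big[f(H_j^0)-f(H_j^1)\mid S_0=s\big]\ge0 .
\]
When $S_0$ has distribution $d$, the variables $H_j^1$ and $H_{j-1}^0$ have the same law. The sum then telescopes, and $\sum_sd(s)\chi(s)=\lim_j\E f(H_j^0)\le\E f(H^*)$. Hence $\chi(s)\le\E f(H^*)/d(s)$.
\end{proof}

\end{document}
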